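# THE EXACT PRICE OF FEW OR MONOTONE REPAIR TARGETS IN MARKOVIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douer and Yechiali gave conditions under which a deteriorating system with states $0,\dots,N$ is best repaired exactly when its state reaches a control limit. Their theorem does not say to which state each repair should lead. We determine how far the rule can be simplified under the same conditions. For a given initial state, confining preventive repairs to $m$ target states multiplies the optimal cost by at most $2-(m-1)/(\lfloor N/2\rfloor-1)$, where $N\ge4$ and $m\le N/2$. This is the exact worst case. Thus one target comes within a factor 2, and no fixed number of targets guarantees less. If instead worse states must be repaired at least as deeply as better ones, the exact worst case over all $N$ is $3/2$. The upper bounds hold for discounted and for average cost. The matching examples hold for average cost and for discount factors tending to one.

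Key Words: maintenance policies, degree of repair, control limit rules, worst-case analysis

## 1. INTRODUCTION

In the replacement models of Derman [3] and Kolesar [8], one number describes an optimal policy: the state from which on the unit is replaced. Douer and Yechiali [4] allowed a repair from any state to any better one, and proved that one number still decides *when* to act. Their generalized control limit rule, however, also contains a table, which lists a repair target for each state at or beyond the limit. In their numerical example the table has a single target. Their proof shows that a target worth using at one state beats inaction at every worse working state, though it need not remain the best target. One is led to ask whether the theorem can be improved, at least approximately, to give few targets or an orderly table.

Exact descriptions of the best degree of repair have been obtained under further assumptions. Eppen [5] treated costs proportional to the number of states recovered. For structural results in related models see Özekici and Günlük [10], Stadje and Zuckerman [12], and Çekyay and Özekici [1]. Two mechanisms are standard. If the repair cost is a function of the origin plus a function of the target, the ranking of the targets does not depend on the origin. If it has monotone differences, the best target is monotone (Topkis [13]). The conditions of [4] imply neither property. Rules that pass from lighter to heavier maintenance as the state worsens are nevertheless commonly studied (Chiang and Yuan [2], Moustafa et al. [9]). We know of no earlier worst-case guarantee for either simplification in the model of [4].

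In this paper we obtain such guarantees and construct systems showing that they cannot be improved. Under the finite-state hypotheses of [4], and for a given initial state, we prove the following.

1. The worst ratio between the best rule with $m$ preventive targets and the optimum is exactly
$$2-\frac{m-1}{\lfloor N/2\rfloor-1}\qquad(N\ge4,\ 1\le m\le N/2).$$
Any fixed guarantee below 2 therefore requires a number of targets proportional to $N$. The lower bound holds even if the $m$ targets may be chosen afresh before every inspection.
2. If every repair costs at least $c>0$ and the operating costs span at most $\gamma c$, the number of targets needed to guarantee a ratio $1+\varepsilon$ is of order $\varepsilon^{-1}\log(1+\gamma)$, for $\gamma\ge1$ and $\varepsilon\le1/8$.
3. For rules that repair worse states at least as deeply, the worst ratio over all $N$ is exactly $3/2$.

The upper bounds hold for every discount factor and for average cost. Sharpness refers to average cost and to discount factors tending to one.

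The upper bounds come from approximating the repair costs by costs to which the two standard mechanisms apply, followed by a comparison of the policy improvement type (Howard [7]). The main example uses faults on widely separated scales, with probabilities inversely proportional to their sizes. This device is familiar from menu-size lower bounds for auctions (Hart and Nisan [6]).

Section 2 treats a limited number of targets, for certain and for uncertain repair. Section 3 treats monotone targets.

## 2. A LIMITED NUMBER OF TARGETS

### The Model

The states are $0,\dots,N$, with 0 new and $N$ failed, and the state is observed at times $t=1,2,\dots$ At a state $i<N$ the controller selects $k\le i$ and pays a repair cost $c_{ik}\ge0$ and an operating cost $r_k\ge0$. The next observed state is then $j$ with probability $p_{kj}$. The choice $k=i$ means doing nothing, and $c_{ii}=0$. A choice $k<i<N$ is a *preventive repair* with *target* $k$. At state $N$ the choice $k=0$ is compulsory, and we do not count it as the use of a target. Without repairs, state $N$ can be reached from every state.

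Let $G_t$ be the cost paid at time $t$. For a policy $R$ and an initial state $i$, the two criteria are
$$\phi_R(i,\alpha)=E\sum_{t\ge1}\alpha^{t-1}G_t\quad(0<\alpha<1),\qquad
\phi_R(i)=\limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^TG_t .$$
Their minima over all policies are $\phi(i,\alpha)$ and $\phi(i)$.

We use the standard theory of finite Markov decision processes [11]. A stationary rule that attains the minimum in the discounted optimality equation is optimal. For a stationary rule,
$$(1-\alpha)\phi_R(i,\alpha)\to\phi_R(i)\quad\text{as }\alpha\to1. \tag{2.1}$$
A stationary rule that is optimal along a sequence $\alpha\to1$ is average optimal.

### Conditions

We call a system *regular* if it satisfies the following conditions. The first four carry the same numbers in [4], and the fifth is the hypothesis of Theorem 2.1 there.

**Condition 2.1.** $c_{ik}\le c_{jk}$ for $k<i<j<N$, and $c_{i0}\le c_{N0}$ for $i<N$.

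**Condition 2.2.** $r_0\le r_1\le\dots\le r_{N-1}$.

**Condition 2.3.** $c_{ik}\ge r_i-r_k$ for $k<i<N$.

**Condition 2.4 (IFR).** $\sum_{j\ge v}p_{kj}$ is nondecreasing in $k$ for each $v$. Equivalently, $\sum_jp_{kj}f(j)$ is nondecreasing in $k$ whenever $f$ is nondecreasing.

**Condition 2.5.** $c_{jk}-c_{ik}\le r_j-r_i$ for $k<i<j<N$.

### Control Limit Rules with Few Targets

A (generalized) *control limit rule* with limit $\ell\in\{1,\dots,N\}$ does nothing at states $i<\ell$ and repairs each $i\ge\ell$ to a state $k_i<i$, with $k_N=0$. Its targets are the distinct values among $k_\ell,\dots,k_{N-1}$. We call the rule *proper* if all its targets lie below $\ell$, and *monotone* if $k_\ell\ge\dots\ge k_{N-1}$.

Our lower bounds apply to a wider class. A policy is *$m$-limited* if before each inspection it names a menu of at most $m$ states, and any preventive repair at that inspection has its target in the menu. Menus and actions may be randomized and may depend on the whole past.

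A class of policies *loses the factor* $\rho$ in a system if, from every initial state, the optimal cost is positive and each policy in the class costs at least $\rho$ times as much. We require this for average cost and for all $\alpha$ in some interval $(\alpha_0,1)$.

For a function $f$ on the states put
$$W^f_k=r_k+\alpha\sum_jp_{kj}f(j),\qquad k<N.$$
We begin with a slight sharpening of Theorem 2.1 of [4].

**Lemma 2.1.** *In a regular system, for either criterion, some proper control limit rule is optimal from every initial state.*

Proof: If $f$ is nondecreasing, so is $W^f$. Each available value $c_{i+1,k}+W^f_k$ at state $i+1$ is then at least some available value at state $i$: use the same $k$ if $k<i$, and do nothing otherwise. Value iteration from $f=0$ shows that $\phi(\cdot,\alpha)$ is nondecreasing, as in [4].

Let $W=W^{\phi(\cdot,\alpha)}$. By Condition 2.4, $W_k-r_k$ is nondecreasing. If doing nothing is optimal at every $i<N$, take $\ell=N$. Otherwise let $\ell$ be the first state where it is not, so that $c_{\ell u}+W_u<W_\ell$ for some $u<\ell$. For $\ell\le k\le i<N$, Conditions 2.3 and 2.5 give
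$$c_{ik}+W_k\ \ge\ r_i+W_k-r_k\ \ge\ r_i-r_\ell+W_\ell\ >\ r_i-r_\ell+c_{\ell u}+W_u\ \ge\ c_{iu}+W_u. \tag{2.2}$$
Hence every optimal choice at $i$ lies below $\ell$. As there are finitely many rules, one proper rule is optimal along a sequence $\alpha\to1$, and it is average optimal. Q.E.D.

Each upper bound below will be proved by modifying an arbitrary proper rule $R$ for a fixed $\alpha$. This suffices for both criteria. For average cost, take $R$ average optimal, choose a sequence $\alpha\to1$ along which the modified rules do not change, and apply (2.1). A rule with $\ell=N$ has no targets and needs no modification, so we assume $\ell<N$.

Put
$$x_i=r_i-r_\ell\quad(\ell\le i<N),\qquad b_k=c_{\ell k}\quad(k<\ell).$$
For $k<\ell\le i\le j<N$, the cost conditions give
$$0\le c_{jk}-c_{ik}\le x_j-x_i,\qquad \max(x_i,b_k)\le c_{ik}\le x_i+b_k. \tag{2.3}$$

Suppose that the repair made by a control limit rule $R$ at each state $i\ge\ell$ is *charged* an amount $\hat c_i$ in place of $c_{ik_i}$. The resulting discounted cost $\psi$ is the fixed point of the monotone contraction
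$$\mathcal Tf(i)=W^f_i\quad(i<\ell),\qquad \mathcal Tf(i)=\hat c_i+W^f_{k_i}\quad(i\ge\ell).$$
By iteration,
$$\mathcal Tf\le f\ \Rightarrow\ \psi\le f,\qquad\qquad \mathcal Tf\ge f\ \Rightarrow\ \psi\ge f. \tag{2.4}$$
Charges that we do not specify equal the true costs.

**Lemma 2.2.** *Let $\psi$ be the cost of $R$ under charges $\hat c_i$ with $\hat c_N=c_{N0}$, and let $W=W^\psi$. If a control limit rule $R'$ has the same limit, and its targets $k'_i$ satisfy*
$$c_{ik'_i}+W_{k'_i}\le\hat c_i+W_{k_i}\qquad(\ell\le i<N),$$
*then $\phi_{R'}(\cdot,\alpha)\le\psi$.*

Proof: The operator of $R'$ with the true costs maps $\psi$ to a function not exceeding $\psi$. Apply (2.4). Q.E.D.

We can now state the exact trade-off.

**Theorem 2.1.** *Let $N\ge4$, $n=\lfloor N/2\rfloor$, $1\le m\le n$, and*
$$\rho=2-\frac{m-1}{n-1}.$$

*(i) In every regular system with states $0,\dots,N$, for either criterion and any given initial state, some control limit rule with at most $m$ targets costs at most $\rho$ times the optimum. It has the same limit as an optimal rule. For $m=1$, one rule serves all initial states.*

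*(ii) For every $\varepsilon>0$ there is a regular system with states $0,\dots,N$ in which the $m$-limited policies lose the factor $\rho-\varepsilon$.*

Part (ii) rests on a construction that turns the error of rounding a random variable to $m$ values into a maintenance cost.

**Proposition.** *Let $1\le m<n$, and let $Z$ take the values $0=z_0<\dots<z_{n-1}$ with probabilities $\pi_j>0$. Let $c\ge0$ and $0<\theta<1$, and define*
$$L(t)=\max\{\theta t,\,(\theta-1)t\},\qquad Q=\min_S E\min_{y\in S}L(Z-y),$$
*where $S$ ranges over the nonempty sets of at most $m$ values $z_j$. For every $N\ge2n$ there is a regular system with states $0,\dots,N$, with $r_0=0$, $r_{N-1}=z_{n-1}$ and all repair costs at least $c$, in which the $m$-limited policies lose every factor smaller than*
$$1+\frac{Q}{c+EZ}.$$

Proof: Put $g=c+(1-\theta)EZ+Q>0$.

*The system.* States $k<n$ are called sound. They have $r_k=0$, and we put $y_k=z_{n-1-k}$. States $n\le i<N$ are called faulty. They have $y_i=0$, with $r_{n+j}=z_j$ for $j<n$ and $r_i=z_{n-1}$ for $i\ge2n$. Let
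$$c_{ik}=c+\max(r_i,y_k)\quad(k<i<N),\qquad c_{N0}=g+c+2y_0 .$$
A faulty state moves to $N$. For a sound state $k$, let
$$s_k=\frac{g}{g+\theta y_k},\qquad p_{kk}=1-s_k,\qquad p_{k,n+j}=s_k\pi_j\quad(0\le j<n).$$
Thus a fault occurs with probability $s_k$, and its size is an independent copy of $Z$.

Conditions 2.2 and 2.3 are immediate. Conditions 2.1 and 2.5 hold because $\max(r,y)$ is nondecreasing and 1-Lipschitz in $r$, and $c_{i0}\le c+y_0$. Condition 2.4 holds because $s_k$ increases with $k$ and all faulty states lie above all sound ones.

*A good rule.* Take the limit $n$, and repair each faulty state $i$ to the sound state $k$ with $y_k=r_i$. A fault of size $Z$ then costs $c+Z$, and the mean time to the next fault is $1+\theta Z/g$. By the renewal reward theorem, the average cost is
$$\frac{c+EZ}{1+\theta EZ/g}=g\,\frac{c+EZ}{c+EZ+Q}. \tag{2.5}$$

*Limited policies.* Let $Y_t$ be the state just after the action at time $t$. Put $V(k)=-\theta y_k$ for sound $k$, and $V(k)=c+y_0$ for faulty $k$. We claim that, given the past through that action and the menu for time $t+1$,
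$$E\,[\,G_{t+1}+V(Y_{t+1})\,]\ \ge\ g+V(Y_t). \tag{2.6}$$
If $Y_t$ is faulty, the left side equals $c_{N0}-\theta y_0\ge g+c+y_0$, as required. If $Y_t=k$ is sound, there are two cases.

1. No fault occurs. Doing nothing makes the bracket equal to $V(k)$. A repair to $k'<k$ makes it $c+(1-\theta)y_{k'}\ge0\ge V(k)$.

2. A fault of size $Z$ occurs. A repair to a sound state $k'$ makes the bracket
$$c+\max(Z,y_{k'})-\theta y_{k'}=c+(1-\theta)Z+L(Z-y_{k'}).$$
This is at most $c+y_0$, whereas any action that leaves the system faulty gives at least $c+y_0$. Let $S$ consist of the values $y_{k'}$ of the sound states in the menu, with $S=\{0\}$ if there are none. The bracket is then at least $c+(1-\theta)Z+\min_{y\in S}L(Z-y)$. Since $Z$ is independent of the menu, its mean is at least $g$.

The left side of (2.6) is therefore at least
$$(1-s_k)V(k)+s_kg=V(k)+s_k(g+\theta y_k)=V(k)+g,$$
which proves the claim.

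The values of $V$ differ by at most $c+2y_0$. Summing (2.6) gives $E\sum_{t\le T}G_t\ge Tg-c_{N0}$ for all $T$. Hence every $m$-limited policy $R$ satisfies
$$\phi_R(i)\ge g,\qquad
\phi_R(i,\alpha)=(1-\alpha)\sum_{T\ge1}\alpha^{T-1}E\sum_{t\le T}G_t\ \ge\ \frac g{1-\alpha}-c_{N0}.$$
Compare these bounds with (2.5), using (2.1) for the discounted criterion. Finally, the optimal costs are positive, since under any policy each period after the first has expected cost at least $\min(s_0EZ,\,c_{N0})>0$. Q.E.D.

These systems never improve by themselves, and a deeper repair is never cheaper. Also $c_{ik}\le c_{ij}+c_{jk}$ for $k<j<i<N$, so nothing is gained by splitting a repair.

**Proof of Theorem 2.1.** (i) Let $R$ be proper, with a set $K$ of $\nu$ targets. Then $\nu\le\min(\ell,N-\ell)\le n$, and we may assume $\nu>m$. Fix $\alpha$ and an initial state $i_0$.

Let $u$ minimize $b_k$ over $K$. Rank the other $\nu-1$ targets by the expected discounted amount that $R$ spends on preventive repairs to them. Let $D$ consist of the $\nu-m$ targets with the smallest amounts. Charge double for preventive repairs to $D$. The resulting cost $\psi$ satisfies
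$$\psi(i_0)\le\Big(1+\frac{\nu-m}{\nu-1}\Big)\phi_R(i_0,\alpha)\le\rho\,\phi_R(i_0,\alpha).$$

For $k\in K$ define $e_k=\max_{\ell\le j<N}(c_{jk}-c_{ju})$, so that $e_u=0$. We claim that
$$c_{ik}\le c_{iu}+e_k\le2c_{ik}\qquad(\ell\le i<N). \tag{2.7}$$
The first inequality is immediate. For the second, let $j$ attain the maximum and use (2.3). If $j\le i$, then $c_{jk}\le c_{ik}$ and $c_{iu}-c_{ju}\le x_i\le c_{ik}$. If $j>i$, then
$$c_{iu}+c_{jk}-c_{ju}\le(x_i+b_u)+(c_{ik}+x_j-x_i)-x_j=c_{ik}+b_u,$$
and $b_u\le b_k\le c_{ik}$. This proves (2.7).

Let $W=W^\psi$, and let $w$ minimize $e_k+W_k$ over $D\cup\{u\}$. Form $R'$ by redirecting to $w$ every preventive repair whose target lies in $D\cup\{u\}$. Then $R'$ has $m$ targets. At each redirected state,
$$c_{iw}+W_w\le c_{iu}+e_w+W_w\le c_{iu}+e_{k_i}+W_{k_i}\le\hat c_i+W_{k_i}.$$
The last step uses (2.7) if $k_i\in D$, and $e_u=0$ if $k_i=u$. Lemma 2.2 gives $\phi_{R'}(\cdot,\alpha)\le\psi$. When $m=1$ we have $D=K\setminus\{u\}$, so $R'$ does not depend on $i_0$.

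(ii) For $m=n$, any regular system with $r_0>0$ will do. For $m<n$, take $M\ge4$ and apply the Proposition with
$$c=0,\qquad\theta=1-\frac2M,\qquad z_j=M^j,\quad\pi_j=M^{-j}\quad(1\le j<n).$$
Then $\pi_0\ge1/2$ and $EZ=n-1$. Let $y\ne z_j$ be another value of $Z$.

- If $j=0$, then $\pi_0L(-y)\ge\frac12(1-\theta)M=1$.
- If $j\ge1$ and $y>z_j$, then $\pi_jL(z_j-y)\ge(1-\theta)(M-1)\ge1$.
- If $j\ge1$ and $y<z_j$, then $\pi_jL(z_j-y)\ge\theta(1-1/M)\ge1-3/M$.

Every set $S$ omits at least $n-m$ values, so $Q\ge(n-m)(1-3/M)$. Consequently
$$1+\frac Q{EZ}\ge1+\Big(1-\frac3M\Big)\frac{n-m}{n-1},$$
which tends to $\rho$ as $M\to\infty$. Q.E.D.

### A Special Case

The systems just constructed have costs of very different sizes. Douer and Yechiali single out the case in which every repair carries a fixed cost $c$ that is at least as large as every operating cost. More generally, suppose that for some $c>0$ and $\gamma>0$,
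$$c_{ik}\ge c\quad(k<i<N),\qquad r_{N-1}-r_0\le\gamma c. \tag{2.8}$$
Their case satisfies (2.8) with $\gamma=1$.

**Theorem 2.2.** *Let $m\ge1$ and $\gamma>0$.*

*(i) In a regular system satisfying (2.8), for either criterion, some control limit rule with at most $m$ targets is within a factor $(1+\gamma)^{1/m}$ of optimal from all initial states. If $\gamma=1$, some control limit rule with at most one target is within a factor $3/2$.*

*(ii) There is a regular system satisfying (2.8) in which the $m$-limited policies lose the factor*
$$1+\tfrac14\big(1-(1+\gamma)^{-1/(2m)}\big).$$

Proof: (i) Start from a proper rule, and put $\lambda=(1+\gamma)^{1/m}$. The numbers $c+x_i$ lie in $[c,c\lambda^m]$. We can therefore divide the states $\ell,\dots,N-1$ into at most $m$ blocks, within each of which these numbers differ by a factor at most $\lambda$. For $i,j$ in one block and $k<\ell$,
$$\tfrac12|x_j-x_i|\le\tfrac12(\lambda-1)(c+x_i)\le(\lambda-1)c_{ik}. \tag{2.9}$$
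Fix a block $I$ and put $e_k=\max_{j\in I}(c_{jk}-x_j/2)$. By (2.3), the values of $c_{jk}-x_j/2$ and $c_{ik}-x_i/2$ differ by at most $\frac12|x_j-x_i|$. Hence
$$c_{ik}\le x_i/2+e_k\le\lambda c_{ik}\qquad(i\in I).$$
Charge $\hat c_i=\lambda c_{ik_i}$ for every preventive repair, and let $W=W^\psi$. Send all states of $I$ to a state $w<\ell$ minimizing $e_k+W_k$. Then
$$c_{iw}+W_w\le x_i/2+e_{k_i}+W_{k_i}\le\hat c_i+W_{k_i}.$$
Do this for each block and apply Lemma 2.2.

If $\gamma=1$, then $\frac12|x_j-x_i|\le\frac12c\le\frac12c_{ik}$ for all $i,j$. With this in place of (2.9), the argument works with one block and $\lambda=3/2$.

(ii) Put $\mu=(1+\gamma)^{1/(2m-1)}$. Apply the Proposition with $n=2m$, $c=1$, $\theta=1/2$, $z_j=\mu^j-1$ and $\pi_j=a\mu^{-j}$, where $a$ is a normalizing constant. Then $z_{n-1}=\gamma$ and $c+EZ=2ma$. Each $z_j$ is at distance at least $\mu^j(1-1/\mu)$ from the other values, and $S$ omits at least $m$ values. So $Q\ge\frac12ma(1-1/\mu)$, and
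$$\frac Q{c+EZ}\ge\tfrac14(1-1/\mu)>\tfrac14\big(1-(1+\gamma)^{-1/(2m)}\big).$$
Q.E.D.

Thus $\lceil\ln(1+\gamma)/\ln(1+\varepsilon)\rceil$ targets guarantee a ratio $1+\varepsilon$. For $\varepsilon\le1/8$, part (ii) and the inequality $-\ln(1-4\varepsilon)\le8\varepsilon$ show that at least $\ln(1+\gamma)/(16\varepsilon)$ are necessary.

The next example shows that the constant $3/2$ is exact. It will also provide the lower bound in Section 3.

### Example

Let $N=5$, and let state $k$ move to $\min(k+2,5)$ with certainty. The operating costs are $r_0=\dots=r_3=0$ and $r_4=1$. Every repair costs 1, except that $c_{40}=2$ and $c_{50}=3$. This system is regular and satisfies (2.8) with $c=\gamma=1$.

Consider the rule with limit 3 and targets $k_3=0$, $k_4=1$. From any initial state, the observed states eventually run through the cycle $2,4,3$, with costs $0,1,1$. The average cost is $2/3$.

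Every monotone control limit rule has average cost at least 1. To see this, consider the cycle of observed states into which the rule settles. The cycle lies in $\{2,3,4,5\}$. A period costs at least 1 unless state 2 or state 3 is left alone, so at most two periods of the cycle are free.

If the cycle contains state 5, the cost 3 compensates for them. Otherwise a free period cannot occur at state 3, which would lead to failure, so it can occur only at state 2. But state 2 is observed only after the system has been put in state 0. Some preventive repair thus has target 0, and monotonicity forces $k_4=0$. The cycle is then $2,4$, with costs $0,2$.

The ratio of average costs is therefore at least $3/2$. As there are finitely many rules, (2.1) shows that the monotone rules lose every factor below $3/2$. (The optimal costs are positive by Theorem 2.2(i).) Rules with one target are monotone, so the same holds for them.

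### Uncertain Repair

As in [4], suppose that a repair or replacement aimed at $k$ ends in state $v$ with probability $q_{kv}$. The operating cost and the next transition are then those of $v$. We take $v<N$, and now count the states aimed at as the targets.

**Theorem 2.3.** *Consider regular systems with uncertain repair.*

*(i) Suppose $q_{kv}=0$ for $v<k$. (A repair may fall short, or even make the system worse, but it does not surpass its aim.) Then Theorems 2.1(i) and 2.2(i) remain valid.*

*(ii) Without this assumption, for every $m$, the ratio of the average cost of the best control limit rule with at most $m$ targets to the optimum is unbounded.*

Proof: (i) Wherever $k$ is the aim of a repair, replace $W_k$ by $\overline W_k=\sum_vq_{kv}W_v$. If $W$ is nondecreasing, then $\overline W_k\ge W_k$. Aiming at $i$ from $i+1$ therefore costs at least as much as doing nothing at $i$, and the monotonicity argument of Lemma 2.1 goes through. The chain (2.2) holds with $\overline W_u$ in place of $W_u$. It also excludes the targets $k\ge\ell$, because $\overline W_k\ge W_k$. So a proper rule is optimal. Lemma 2.2 holds with $\overline W$ in place of $W$, and the constructions that use it require no property of these numbers.

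(ii) Let $n=m+1$, $N=n+1$, $M>1$ and $r_k=0$ for all $k$. For $1\le i\le n$ let $p_{0i}=aM^i$, with $a$ normalizing, and let $p_{iN}=1$. Put $c_{ik}=M^{-k-1}$ for $k<i<N$, $c_{N0}=2$, and $q_{k0}=1$ for all $k$. The system is regular, and aiming at $i-1$ from each state $1\le i\le n$ has average cost $na$.

A rule with limit above 1 lets state 1 fail. Since it returns to state 0 within two periods, its average cost is at least $aM$. A rule with limit 1 must use target 0. If it has at most $m$ targets, it omits some $k$ with $1\le k<n$, and pays at least $M^{-k}$ at state $k+1$. Its average cost is again at least $aM$. The ratio is thus at least $M/n$. Q.E.D.

## 3. MONOTONE TARGETS

We return to certain repair. We now allow any number of targets, but ask that worse states be repaired at least as deeply. No assumption is made on how $c_{ik}$ depends on $k$, beyond regularity. The guarantee follows from a stronger statement: in any one system, the ratios for one target and for monotone targets add up to at most 3.

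**Theorem 3.1.** *In every regular system, for either criterion, there are a control limit rule $R_1$ with at most one target and a monotone control limit rule $R_2$ such that, from every initial state,*
$$\phi_{R_1}+\phi_{R_2}\le3\phi .$$
*Hence, for any given initial state, some monotone control limit rule costs at most $3/2$ times the optimum. There is a regular system with six states in which the monotone control limit rules lose every factor below $3/2$.*

Proof: The last assertion is the Example, and the second follows from the first because $R_1$ is monotone.

Fix $\alpha$ and a proper rule $R$ with limit $\ell<N$. Keep the notation of (2.3), set $x_i=0$ for $i<\ell$, and define
$$\beta_k=\min(b_0,\dots,b_k)\qquad(k<\ell).$$
Let $\psi_1$ and $\psi_2$ be the costs of $R$ under the charges
$$\begin{aligned}
\hat c^{\,1}_i&=x_i+\beta_{k_i}, &\qquad \hat c^{\,1}_N&=2c_{N0},\\
\hat c^{\,2}_i&=c_{ik_i}+|x_i-\beta_{k_i}|, & \hat c^{\,2}_N&=c_{N0},
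\end{aligned}$$
where $\ell\le i<N$. By (2.3),
$$\hat c^{\,1}_i+\hat c^{\,2}_i=c_{ik_i}+2\max(x_i,\beta_{k_i})\le3c_{ik_i}.$$
The failure cost is counted three times and the operating costs twice. Hence $\psi_1+\psi_2\le3\phi_R(\cdot,\alpha)$. It remains to find rules $R_1$ and $R_2$ whose costs are at most $\psi_1$ and $\psi_2$.

*1. The rule with one target.* Define a contraction $\mathcal H$ by
$$\mathcal Hf(i)=\min\Big\{W^f_i,\ x_i+\min_{k<\ell}\big(b_k+W^f_k\big)\Big\}\quad(i<N),\qquad \mathcal Hf(N)=2c_{N0}+W^f_0 .$$
If $f$ is nondecreasing, then $\mathcal Hf$ is nondecreasing on $0,\dots,N-1$. Moreover, (2.3) and Condition 2.1 give
$$\mathcal Hf(N-1)\le x_{N-1}+b_0+W^f_0\le2c_{N-1,0}+W^f_0\le\mathcal Hf(N).$$
The fixed point $\chi$ of $\mathcal H$ is therefore nondecreasing, and so is $W=W^\chi$.

For $\ell\le i<N$, choose $k\le k_i$ with $b_k=\beta_{k_i}$. Then
$$\chi(i)\le x_i+b_k+W_k\le\hat c^{\,1}_i+W_{k_i}.$$
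Also $\chi(i)\le W_i$ for $i<\ell$, and $\chi(N)=\hat c^{\,1}_N+W_0$. By (2.4), $\chi\le\psi_1$.

Let $w<\ell$ minimize $b_k+W_k$. Let $R_1$ repair to $w$ at exactly those states $i<N$ for which
$$W_i-x_i>b_w+W_w .$$
The left side equals $\min(r_i,r_\ell)+\alpha\sum_jp_{ij}\chi(j)$, which is nondecreasing in $i$. These states therefore form an upper interval, possibly empty. Each of them has $W_i>W_w$, and so lies above $w$. Thus $R_1$ is a control limit rule with at most one target.

At these states $c_{iw}\le x_i+b_w$, by (2.3) if $i\ge\ell$ and by Condition 2.1 if $i<\ell$. The operator of $R_1$ with the true costs consequently maps $\chi$ to a function not exceeding $\mathcal H\chi=\chi$. By (2.4), $\phi_{R_1}(\cdot,\alpha)\le\chi\le\psi_1$.

*2. The monotone rule.* For $k<\ell\le i<N$ define
$$e_k=\max_{\ell\le j<N}\big[c_{jk}-(x_j-\beta_k)^+\big],\qquad \tilde c_{ik}=(x_i-\beta_k)^++e_k .$$
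By (2.3), the bracket is at most $c_{ik}$ when $j\le i$. When $j>i$ it is at most
$$c_{ik}+(x_j-x_i)-(x_j-\beta_k)=c_{ik}+\beta_k-x_i.$$
Hence $e_k\le c_{ik}+(\beta_k-x_i)^+$, and
$$c_{ik}\le\tilde c_{ik}\le c_{ik}+|x_i-\beta_k|. \tag{3.1}$$

Now put $W=W^{\psi_2}$. Let $R_2$ have limit $\ell$, and let its target $k'_i$ be the smallest minimizer of $\tilde c_{ik}+W_k$ over $k<\ell$. By (3.1),
$$c_{ik'_i}+W_{k'_i}\le\tilde c_{ik'_i}+W_{k'_i}\le\tilde c_{ik_i}+W_{k_i}\le\hat c^{\,2}_i+W_{k_i},$$
so Lemma 2.2 gives $\phi_{R_2}(\cdot,\alpha)\le\psi_2$.

Finally, let $k<v<\ell$. Since $\beta_k\ge\beta_v$, the function $(x-\beta_k)^+-(x-\beta_v)^+$ is nonincreasing in $x$. So $\tilde c_{ik}-\tilde c_{iv}$ is nonincreasing in $i$. It follows that at every state $j>i$, the target $k'_i$ remains at least as good as each larger target. Thus $k'_j\le k'_i$, and $R_2$ is monotone. Q.E.D.

**Remarks.**

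1. The direction of monotonicity matters. For control limit rules with $k_\ell\le\dots\le k_{N-1}$ the exact constant is 2. The upper bound is Theorem 2.1(i) with $m=1$. For the lower bound, take the system of Theorem 2.1(ii) with $N=4$ and $m=1$. Such a rule cannot repair both 2 to 1 and 3 to 0. If it fails to do the former, the bracket in (2.6) is, at both faults, at least its value for target 0. If it fails to do the latter, the same holds with target 1. So (2.6) remains valid.

2. Condition 2.3 serves in [4] to start an induction, but here it is essential. Let $n=m+1$, $N=2n$ and $M>1$. For $k,j<n$ put $r_k=0$, $r_{n+j}=(j+1)M^n$, $p_{k,n+j}=aM^{-j}$ with $a$ normalizing, and $p_{n+j,N}=1$. Let $c_{ik}=M^k$ if $k<n$ and $k<i\le n+k$, and let every other repair or replacement cost $M^n$. All conditions except 2.3 hold. The rule with limit $n$ that repairs $n+j$ to $j$ has average cost $na$. A rule with at most $m$ targets omits some $j<n$, and pays at least $M^{j+1}$ at state $n+j$. It operates in a state below $n$ at least every second period, so its average cost is at least $aM/2$. The ratio is unbounded.

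3. Theorem 3.1 extends to uncertain repair if $q_{kv}=0$ for $v<k$ and the rows of $(q_{kv})$ are stochastically increasing in $k$. For nondecreasing $W$, the sequence $\overline W$ is then nondecreasing and at least $W$. The proof applies with $\overline W_k$ for each state $k$ aimed at.

4. A rule within a factor 2 of optimal can be found without solving the original problem, by evaluating the $O(N^2)$ pairs of a limit and a target. We have not determined the best constants for a fixed discount factor, and we have not treated the continuous state-space model of [4].
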